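# A Pigeonhole Proof of the Complexity of Limit-Linear Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaminski, Cuenca Grau, Kostylev, Motik and Horrocks showed that fact entailment for negation-free limit-linear Datalog programs is coNExpTime-complete in combined complexity and coNP-complete in data complexity. We give a short proof of this theorem, with all numbers coded in binary. Small countermodels, originally obtained through Presburger arithmetic and complementation of semi-linear sets, are obtained here by two applications of the pigeonhole principle. As before, a guessed countermodel is verified by integer programming in few variables. Both lower bounds come from one program with two facts and five rules.

## 1 Introduction

Many data analysis tasks combine recursion with arithmetic, but adding integer arithmetic to Datalog makes reasoning undecidable [Dantsin et al., 2001]. Kaminski et al. [2017] proposed *limit programs*, in which a derived numeric fact records only a bound. For example, the rules

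$$
\begin{aligned}
\mathit{task}(x)&\to \mathit{start}(x,0)\\
\mathit{start}(x,m)\land \mathit{before}(x,y)\land \mathit{duration}(x,n)&\to \mathit{start}(y,m+n)
\end{aligned}
$$

derive $\mathit{start}(a,j)$ when task $a$ cannot begin before time $j$, and this fact implies $\mathit{start}(a,j')$ for all $j'\le j$. Their main theorem concerns *limit-linear* programs, which have no negation and restrict multiplication. It says that fact entailment for these programs is coNExpTime-complete in combined and coNP-complete in data complexity.

The hard step is to bound the integers in a countermodel. The original proof translates entailment into a $\forall\exists$ sentence of Presburger arithmetic, represents its matrix as a semi-linear set, projects that set, and applies the complementation theorem of Chistikov and Haase [2016]. Hardness is shown by two tiling reductions, the second of which needs over twenty rules.

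The theorem has since been extended to programs with negation [Kaminski et al., 2018; 2022]; our detailed comparisons are with the 2017 proof only. Cathcart Burn et al. [2021] prove decidability in a more general setting by enumerating models and refutations, which gives no complexity bound. Small witnesses of the kind we need are familiar from work on semi-linear sets [Huynh, 1986] and quantified integer programming [Chistikov and Haase, 2017], and the quantifier elimination of Haase et al. [2024] offers another route to them. These methods rest on the structure theory of polyhedra and their integer points.

We prove the full theorem without that theory. Section 3 shows directly that a very large counterexample can be shortened. Section 4 deduces the upper bounds, with no need for Presburger arithmetic, semi-linear sets or a fixpoint operator. Section 5 obtains both lower bounds from one reduction.

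Several ingredients are borrowed. Semi-grounding, the finite description of interpretations, the guess-and-check algorithm, and the use of a counter that steps past failed candidates are due to Kaminski et al. [2017]. A program that runs through truth assignments in order appears in [Kaminski et al., 2018]. Using Dirichlet approximation to replace a long vector by a short one in inequalities with small coefficients is an idea of Frank and Tardos [1987]. Our contributions are the descent argument for Lemma 3 and the program of Section 5. Complete proofs are in the appendix.

## 2 Preliminaries

We use the language and normal form of Kaminski et al. [2017].

**Syntax.** Constants are *objects* or integers, and variables come in the same two sorts. Numeric terms are built from integers and numeric variables using $+$, $-$ and $\times$. An *object predicate* has only object positions. A *numeric predicate* has exactly one numeric position, the last, and is *ordinary*, *min* or *max*. Min and max predicates are called *limit* predicates. A *standard atom* applies a predicate to terms of the right sorts. A *fact* is a standard atom without variables or arithmetic functions.

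A *rule* $\varphi\to\beta$ has a standard atom $\beta$ as its head. Its body $\varphi$ is a conjunction of function-free standard atoms and *comparisons* $(s\le t)$ or $(s<t)$ between numeric terms. The head may be an ordinary numeric atom only if the body is empty. Every object variable occurs in a standard body atom, and every numeric variable occurs in exactly one. A numeric variable is a *limit variable* if that atom has a limit predicate. A *program* is a finite set of rules, and a *dataset* is a finite set of facts, read as rules with empty bodies.

**Definition 1.** A program is *limit-linear* if each numeric argument of each standard atom or comparison has the form $s_0+\sum_i s_i\times m_i$. Here the $m_i$ are distinct limit variables, $s_0$ contains no limit variable, and each other $s_i$ is a product of integers and non-limit variables.

**Semantics.** An *interpretation* is a set $I$ of facts that is *limit-closed*: if $B(\mathbf b,j)\in I$, then $B(\mathbf b,j')\in I$ for all $j'\le j$ when $B$ is max, and for all $j'\ge j$ when $B$ is min. It is a *model* of $\mathcal P$ if it satisfies every ground instance of every rule, with arithmetic evaluated over $\mathbb Z$. A *countermodel* for $\mathcal P$ and a fact $\alpha$ is a model of $\mathcal P$ that omits $\alpha$. We write $\mathcal P\models\alpha$ if there is none.

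**Complexity.** For *combined complexity*, the input is $\mathcal P$ and $\alpha$. For *data complexity*, $\mathcal P=\mathcal P_0\cup\mathcal D$ with $\mathcal P_0$ fixed, and the input is the dataset $\mathcal D$ and $\alpha$. Integers are written in binary.

**Classical results.** We use only the following results without proof.

- **(IP)** Whether a system of linear inequalities of size $L$ in $k$ variables has an integer solution can be decided in time $2^{\mathrm{poly}(k)}\mathrm{poly}(L)$ [Lenstra, 1983; Kannan, 1987]. As in the original proof, this serves to check a guessed countermodel. It plays no part in bounding its size.
- **(SAT)** Satisfiability of 3-CNF formulas is NP-complete [Cook, 1971]. It is NExpTime-complete for *succinct* formulas [Papadimitriou and Yannakakis, 1986; Papadimitriou, 1994, Chapter 20]. A succinct formula has $2^\ell$ variables and is given by a Boolean circuit that maps each clause number to the signs and $\ell$-bit variable indices of that clause's three literals.

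## 3 Avoiding Linear Systems

We begin with a statement about integer vectors. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the sum of absolute values.

**Definition 2.** Fix $d\ge0$ and $k\ge1$. A *system* $S(\mathbf x,\mathbf y)$, where $\mathbf x\in\mathbb Z^d$ and $\mathbf y\in\mathbb Z^k$, is a finite conjunction of inequalities

$$\mathbf a\cdot\mathbf x+\mathbf b\cdot\mathbf y+c\le0$$

with integer coefficients. It is *$R$-small* if $\|\mathbf a\|_1+\|\mathbf b\|_1+|c|<R$ for each of them. A vector $\mathbf x$ *avoids* $S$ if $S(\mathbf x,\mathbf y)$ holds for no $\mathbf y\in\mathbb Z^k$.

**Lemma 3.** *Let $n\ge1$ and $R\ge2$ be integers, and let $S_1,\dots,S_n$ be $R$-small systems. If some vector in $\mathbb Z^d$ avoids all of them, then so does a vector $\mathbf x\in\mathbb Z^d$ with*

$$\|\mathbf x\|<(2R^{k+1})^{d+n}.$$

Intuitively, a very long $\mathbf x$ points almost in the direction of a short integer vector $\mathbf v$, so we step back to $\mathbf x'=\mathbf x-M\mathbf v$. Suppose that $S_i(\mathbf x',\mathbf y)$ holds. Scaling this solution down and rounding it gives an integer solution $(q\mathbf v,\mathbf w)$ of $S_i$ without its constant terms. If $q$ divides $M$, adding copies of it leads from $\mathbf x'$ back to $\mathbf x$, so $\mathbf x$ does not avoid $S_i$ either. It therefore suffices to let $M$ be a product of one such $q$ per system.

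## 4 Upper Bounds for Entailment: Small Countermodels

Let $\mathcal P$ be a limit-linear program. The heads of its rules with empty bodies are ground, and we evaluate them so that they are facts. The *semi-grounding* $\mathcal P'$ is then obtained by replacing all variables other than limit variables with constants of $\mathcal P$, in all ways that respect sorts. By Definition 1, every numeric term of $\mathcal P'$ is an affine function of the remaining variables.

**Lemma 4.** *For each fact $\alpha$, we have $\mathcal P\models\alpha$ if and only if $\mathcal P'\models\alpha$.*

The *key* of a limit atom $B(\mathbf b,s)$, where $\mathbf b$ is a tuple of objects, is the pair $(B,\mathbf b)$. Its *extension* in an interpretation $I$ is $\{j\mid B(\mathbf b,j)\in I\}$. This set is empty, all of $\mathbb Z$, or a half-line whose direction is fixed by $B$. We separate the endpoints of these half-lines from the rest of the information in $I$.

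**Definition 5.** Let $K_1,\dots,K_d$ be the keys occurring in $\mathcal P'$ or $\alpha$. A *shape* $\sigma$ labels each $K_j$ as *empty*, *full* or *bounded*, and gives a truth value to each object or ordinary numeric atom in $\mathcal P'$ or $\alpha$. For $\mathbf x\in\mathbb Z^d$, the interpretation $I(\sigma,\mathbf x)$ consists of the atoms marked true and the facts that give each $K_j$ the extension prescribed by its label: $\emptyset$, $\mathbb Z$, or the half-line with endpoint $x_j$.

Once the shape is fixed, each atom amounts to one linear inequality. A violation of a rule is thus a solution of one system.

**Lemma 6.** *Let $k\ge1$ bound the number of variables in each rule of $\mathcal P'$. From $\mathcal P'$, $\alpha$ and a shape $\sigma$, one can compute in polynomial time $n=|\mathcal P'|+1$ systems over $\mathbb Z^d\times\mathbb Z^k$ such that $I(\sigma,\mathbf x)$ is a countermodel for $\mathcal P'$ and $\alpha$ if and only if $\mathbf x$ avoids all of them.*

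These lemmas yield a nondeterministic test for $\mathcal P\not\models\alpha$.

1. Compute $\mathcal P'$ and guess a shape $\sigma$.
2. Compute the systems of Lemma 6 and the least integer $R\ge2$ for which they are all $R$-small.
3. Guess $\mathbf x$ within the bound of Lemma 3.
4. Accept if $\mathbf x$ avoids every system, which is checked using (IP).

The guess has size polynomial in that of $\mathcal P'$ and $\alpha$, even when rules are long. The original bound allows integers whose bit length is exponential in the size of a rule.

**Theorem 7.** *Fact entailment for limit-linear programs is in coNExpTime in combined complexity and in coNP in data complexity.*

## 5 Lower Bounds for Entailment: Halving and Doubling

Let $\psi$ be a 3-CNF formula over $X_0,\dots,X_{N-1}$, where $N\ge2$. We write a clause as three pairs $(i_h,b_h)$ with $b_h\in\{0,1\}$, meaning that it is false exactly when $X_{i_h}=b_h$ for $h=1,2,3$. For an integer $t\ge0$, let

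$$t_i=\lfloor t/2^i\rfloor .$$

Each $t<2^N$ represents the assignment that gives $X_i$ the value $t_i\bmod2$.

The dataset $\mathcal D_\psi$ uses objects $a_0,\dots,a_{N-1},\bar0,\bar1$. It contains $\mathit{next}(a_i,a_{i+1})$ for each $i<N-1$, and $\mathit{clause}(a_{i_1},\bar b_1,a_{i_2},\bar b_2,a_{i_3},\bar b_3)$ for each clause.

The fixed limit-linear program $\mathcal P_{\mathit{sat}}$ below has a min predicate $\mathit{nat}$ and max predicates $\mathit{pre}$ and $\mathit{skip}$. It contains one copy of rule (4) for each $b\in\{0,1\}$.

$$\to\mathit{nat}(0)\tag{1}$$

$$\to\mathit{pre}(a_0,0)\tag{2}$$

$$\mathit{pre}(x,n)\land\mathit{next}(x,x')\land\mathit{nat}(m)\land(2m\le n)\to\mathit{pre}(x',m)\tag{3}$$

$$\mathit{pre}(x,n)\land\mathit{nat}(m)\land(2m+b\le n)\to\mathit{skip}(x,\bar b,x,2m+b+1)\tag{4}$$

$$\mathit{skip}(x,z,y',m)\land\mathit{next}(y,y')\to\mathit{skip}(x,z,y,2m)\tag{5}$$

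$$
\begin{aligned}
&\mathit{clause}(x_1,z_1,x_2,z_2,x_3,z_3)\land\mathit{nat}(m)\land{}\\
&\qquad\bigwedge_{h=1}^3\bigl(\mathit{skip}(x_h,z_h,a_0,n_h)\land(m\le n_h)\bigr)\to\mathit{pre}(a_0,m)
\end{aligned}\tag{6}
$$

Intuitively, $\mathit{pre}(a_0,t)$ says that all assignments below $t$ have been ruled out. Rule (3) computes the binary prefixes $t_i$ by halving. Rule (4) increments $t_i$ if its last bit is $b$, and rule (5) doubles the result back to the scale of $t$. The outcome exceeds $t$ exactly when $X_i=b$. Hence rule (6) advances the counter exactly when $t$ falsifies a clause.

**Lemma 8.** *$\mathcal P_{\mathit{sat}}\cup\mathcal D_\psi\models\mathit{pre}(a_{N-1},2)$ if and only if $\psi$ is unsatisfiable.*

For a succinct formula we use the same rules, writing each $a_i$ as a tuple of bits and generating $\mathcal D_\psi$ by two plain Datalog rules. Together with Theorem 7, this gives the theorem of Kaminski et al. [2017].

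**Theorem 9.** *Fact entailment for limit-linear programs is coNExpTime-complete in combined complexity and coNP-complete in data complexity. Both lower bounds hold without ordinary numeric predicates and with no integers other than $0$, $1$ and $2$.*

## 6 Conclusion and Future Work

We have derived the complexity of limit-linear programs from one elementary lemma on integer vectors and one reduction. Lemma 3 does not use monotonicity or least models, so it may also shorten proofs for extensions with disjunction or negation.

Kaminski et al. [2017] also state a separate result, which we do not reprove: *stable* programs have polynomial data complexity. Our reduction shows that, unless $\mathrm P=\mathrm{NP}$, this result needs a stronger definition of stability than the one given there.

**Remark 10.** *Under the 2017 definition of stability, fact entailment for stable programs is coNP-hard in data complexity.*

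This remark is not used above. It does not affect their syntactic subclass of type-consistent programs, and we make no claim about later definitions of stability.

## References

[Cathcart Burn et al., 2021] T. Cathcart Burn, L. Ong, S. Ramsay, and D. Wagner. Initial limit Datalog: a new extensible class of decidable constrained Horn clauses. In *LICS*, 2021.

[Chistikov and Haase, 2016] D. Chistikov and C. Haase. The taming of the semi-linear set. In *ICALP*, 2016.

[Chistikov and Haase, 2017] D. Chistikov and C. Haase. On the complexity of quantified integer programming. In *ICALP*, 2017.

[Cook, 1971] S. A. Cook. The complexity of theorem-proving procedures. In *STOC*, 1971.

[Dantsin et al., 2001] E. Dantsin, T. Eiter, G. Gottlob, and A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.*, 33(3), 2001.

[Frank and Tardos, 1987] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1), 1987.

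[Haase et al., 2024] C. Haase, S. N. Krishna, K. Madnani, O. S. Mishra, and G. Zetzsche. An efficient quantifier elimination procedure for Presburger arithmetic. In *ICALP*, 2024.

[Huynh, 1986] D. T. Huynh. A simple proof for the $\Sigma_2^p$ upper bound of the inequivalence problem for semilinear sets. *Elektron. Informationsverarb. Kybern.*, 22(4), 1986.

[Kaminski et al., 2017] M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. In *IJCAI*, 2017. arXiv:1705.06927.

[Kaminski et al., 2018] M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Stratified negation in limit Datalog programs. In *IJCAI*, 2018.

[Kaminski et al., 2022] M. Kaminski, E. V. Kostylev, B. Cuenca Grau, B. Motik, and I. Horrocks. The complexity and expressive power of limit Datalog. *J. ACM*, 69(1), 2022.

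[Kannan, 1987] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.*, 12(3), 1987.

[Lenstra, 1983] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8(4), 1983.

[Papadimitriou, 1994] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[Papadimitriou and Yannakakis, 1986] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Inf. Control*, 71(3), 1986.

## A Proofs for Section 3

**Lemma A.1 (Dirichlet).** *For each $\mathbf z\in\mathbb R^e$ and integer $T\ge1$, there are $q\in\{1,\dots,T^e\}$ and $\mathbf w\in\mathbb Z^e$ with $\|q\mathbf z-\mathbf w\|\le1/T$.*

*Proof.* Split $[0,1)^e$ into $T^e$ cubes of side $1/T$. Two of the $T^e+1$ points $j\mathbf z \bmod 1$, for $0\le j\le T^e$, lie in the same cube. Let $q$ be the positive difference of their indices. ∎

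**Proof of Lemma 3.** Let $Q=2R^{k+1}$. Choose $\mathbf x$ of least norm among the vectors that avoid all $S_i$, and suppose that $\|\mathbf x\|\ge Q^{d+n}$.

*The direction.* Lemma A.1, applied to $\mathbf x/\|\mathbf x\|$ and $Q$, gives $p\in\{1,\dots,Q^d\}$ and $\mathbf v\in\mathbb Z^d$ such that $\lambda=\|\mathbf x\|/p$ satisfies

$$\lambda\ge Q^n\qquad\text{and}\qquad\|\mathbf x/\lambda-\mathbf v\|\le1/Q.\tag{7}$$

*The step.* Let $S_i^0$ be $S_i$ with all constant terms set to zero. Call $q\in\{1,\dots,R^k\}$ a *period* of $S_i$ if $S_i^0(q\mathbf v,\mathbf w)$ holds for some $\mathbf w\in\mathbb Z^k$. Let $q_i$ be the least period of $S_i$, or $1$ if it has none. Put

$$M=q_1\cdots q_n,\qquad\mu=\lambda-M,\qquad\mathbf x'=\mathbf x-M\mathbf v.$$

Since $M\le R^{kn}\le Q^n/2\le\lambda/2$, we have

$$\mu\ge\lambda/2\ge R^{k+1}.\tag{8}$$

Moreover, $\mathbf x'=(1-M/\lambda)\mathbf x+M(\mathbf x/\lambda-\mathbf v)$, so

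$$\|\mathbf x'\|\le\|\mathbf x\|-Mp+M/Q<\|\mathbf x\|.$$

By the choice of $\mathbf x$, there are therefore $i$ and $\mathbf y\in\mathbb Z^k$ such that $S_i(\mathbf x',\mathbf y)$ holds.

*This $S_i$ has a period.* Apply Lemma A.1 to $\mathbf y/\mu$ and $R$, obtaining $q\in\{1,\dots,R^k\}$ and $\mathbf w\in\mathbb Z^k$. Using (7), (8) and the identity $\mathbf x'-\mu\mathbf v=\mathbf x-\lambda\mathbf v$, we get

$$
\Bigl\|\frac q\mu\mathbf x'-q\mathbf v\Bigr\|\le\frac{q\lambda}{\mu Q}\le\frac1R,\qquad
\Bigl\|\frac q\mu\mathbf y-\mathbf w\Bigr\|\le\frac1R,\qquad
0<\frac q\mu\le\frac1R .
$$

Hence, for each inequality of $S_i$, with coefficients $\mathbf a,\mathbf b,c$,

$$
\mathbf a\cdot q\mathbf v+\mathbf b\cdot\mathbf w
\;\le\;\frac q\mu\bigl(\mathbf a\cdot\mathbf x'+\mathbf b\cdot\mathbf y+c\bigr)+\frac{\|\mathbf a\|_1+\|\mathbf b\|_1+|c|}{R}
\;<\;1 .
$$

The left-hand side is an integer, so it is at most $0$. Thus $q$ is a period of $S_i$.

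*The contradiction.* It follows that $q_i$ is a period of $S_i$, so $S_i^0(q_i\mathbf v,\mathbf w')$ holds for some $\mathbf w'\in\mathbb Z^k$. Adding $M/q_i$ copies of this solution to $(\mathbf x',\mathbf y)$ gives

$$S_i\bigl(\mathbf x,\ \mathbf y+(M/q_i)\mathbf w'\bigr).$$

Since $M/q_i$ is a positive integer, this contradicts the assumption that $\mathbf x$ avoids $S_i$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** Every countermodel for $\mathcal P$ and $\alpha$ is one for $\mathcal P'$ and $\alpha$. Conversely, let $I$ be a countermodel for $\mathcal P'$ and $\alpha$. Delete from $I$ each fact that mentions an object outside $\mathcal P$, and each ordinary numeric fact whose integer does not occur in $\mathcal P$. The result $I^-$ is limit-closed and omits $\alpha$.

Suppose that $I^-$ satisfies the body of a ground instance of a rule of $\mathcal P$. Standard body atoms are function-free, so this instance maps every variable other than the limit variables to a constant of $\mathcal P$. It is thus an instance of a rule of $\mathcal P'$, and its head holds in $I$. The head mentions only objects of $\mathcal P$, and if it is an ordinary numeric atom then it is a fact of $\mathcal P$. Hence it was not deleted, and $I^-$ is a model of $\mathcal P$. ∎

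**Proof of Lemma 6.** Let $r\in\mathcal P'$ have variables $\mathbf y$, padded to length $k$. The truth of each atom of $r$ in $I(\sigma,\mathbf x)$ is expressed by one inequality in $\mathbf x$ and $\mathbf y$.

| Atom | Inequality |
|---|---|
| marked true, or with a full key | $0\le0$ |
| marked false, or with an empty key | $1\le0$ |
| max atom $B(\mathbf b,s)$ with bounded key $K_j$ | $s-x_j\le0$ |
| min atom $B(\mathbf b,s)$ with bounded key $K_j$ | $x_j-s\le0$ |
| $(s\le t)$ | $s-t\le0$ |
| $(s<t)$ | $s-t+1\le0$ |

Over the integers, the negation of $e\le0$ is $1-e\le0$. Let $S_r$ consist of the inequalities for the body of $r$ and the negated inequality for its head. Then $I(\sigma,\mathbf x)$ satisfies $r$ if and only if $\mathbf x$ avoids $S_r$. Let $S_\alpha$ consist of the inequality for $\alpha$. Then $I(\sigma,\mathbf x)$ omits $\alpha$ if and only if $\mathbf x$ avoids $S_\alpha$.

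By Definition 1, the coefficients of these systems are values of ground terms over $+,-,\times$ of polynomial size. The value of such a term has bit length linear in the size of the term, so the systems can be computed in polynomial time. ∎

**Proof of Theorem 7.** Every interpretation agrees with some $I(\sigma,\mathbf x)$ on $\alpha$ and on all ground instances of atoms of $\mathcal P'$. By Lemmas 4 and 6, therefore, $\mathcal P\not\models\alpha$ if and only if some vector avoids all the systems of some shape. By Lemma 3, this holds if and only if the algorithm of Section 4 has an accepting run.

Let $L$ be the total size of $\mathcal P'$ and $\alpha$, and let $k\ge1$ be the least bound on the number of variables per rule of $\mathcal P'$. Then $d$, $k$, $n$ and $\log R$ are polynomially bounded in $L$. Each of the $d$ coordinates of $\mathbf x$ has $O((d+n)k\log R)$ bits. By (IP), the algorithm runs in time $2^{\mathrm{poly}(k)}\mathrm{poly}(L)$ once $\mathcal P'$ has been computed.

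In general, $k$ is at most the input size and $\mathcal P'$ is computable in exponential time. If $\mathcal P=\mathcal P_0\cup\mathcal D$ with $\mathcal P_0$ fixed, then $k$ is bounded by a constant and $\mathcal P'$ is computable in polynomial time. This gives both bounds. ∎

## C Proofs for Section 5

**Proof of Lemma 8.** Suppose that $\psi$ is unsatisfiable, and let $I$ be a model of $\mathcal P_{\mathit{sat}}\cup\mathcal D_\psi$. By (1), $I$ contains $\mathit{nat}(m)$ for all $m\ge0$. If $\mathit{pre}(a_0,t)\in I$ and $t\ge0$, then (3) gives $\mathit{pre}(a_i,t_i)\in I$ for all $i<N$, because $2t_{i+1}\le t_i$.

We show by induction that $\mathit{pre}(a_0,t)\in I$ for $0\le t\le2^N$. The base case is (2). Assume the claim for some $t<2^N$, and take a clause that $t$ falsifies. For each of its pairs $(i,b)$, we have $t_i=2m+b$ for some $m\ge0$. Rule (4) gives $\mathit{skip}(a_i,\bar b,a_i,t_i+1)$, and $i$ applications of (5) give

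$$\mathit{skip}\bigl(a_i,\bar b,a_0,2^i(t_i+1)\bigr).$$

Since $2^i(t_i+1)\ge t+1$, rule (6) gives $\mathit{pre}(a_0,t+1)$. This completes the induction. For $t=2^N$ we have $t_{N-1}=2$, so $\mathit{pre}(a_{N-1},2)\in I$.

Conversely, suppose that $t$ satisfies $\psi$, where $0\le t<2^N$. Let $u_{i,b}=t_i+1$ if $t_i\equiv b\pmod2$, and $u_{i,b}=t_i$ otherwise. Let $I$ be the least limit-closed set containing $\mathcal D_\psi$, $\mathit{nat}(0)$, and the facts

$$\mathit{pre}(a_i,t_i)\quad\text{and}\quad\mathit{skip}(a_i,\bar b,a_j,2^{i-j}u_{i,b})\qquad(0\le j\le i<N,\ b\in\{0,1\}).$$

Then $I$ is a model:

- Rules (1), (2) and (5) hold by construction.
- Rule (3) holds because $2m\le t_i$ implies $m\le t_{i+1}$.
- For rule (4), let $2m+b\le t_i$. Equality is possible only if $t_i\equiv b\pmod 2$, so $2m+b+1\le u_{i,b}$.
- For rule (6), each clause has a pair $(i,b)=(i_h,b_h)$ with $t_i\not\equiv b\pmod 2$. The body then forces $m\le n_h\le2^it_i\le t$.

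Finally, $t_{N-1}\le1$, so $I$ omits $\mathit{pre}(a_{N-1},2)$. ∎

**Proof of Theorem 9.** The upper bounds are Theorem 7. Lemma 8 and (SAT) give coNP-hardness in data complexity. The queried fact can also be kept fixed, by always giving $a_{N-1}$ the same name.

For combined complexity, let $\psi$ be a succinct formula with $N=2^\ell$ variables, where $\ell\ge1$. Write $a_i$ as the $\ell$-tuple over $\{\bar0,\bar1\}$ that spells $i$ in binary. In $\mathcal P_{\mathit{sat}}$, replace each of $x,x',y,y',x_1,x_2,x_3$ with an $\ell$-tuple of variables.

To generate $\mathcal D_\psi$, we use the standard simulation of a circuit by a rule. Add the facts $\mathit{bit}(\bar0)$ and $\mathit{bit}(\bar1)$, and the four facts $\mathit{nand}(\cdot,\cdot,\cdot)$ of the NAND truth table. Given a circuit of NAND gates, form a rule with one variable per wire. Its body has a $\mathit{bit}$ atom for each input and a $\mathit{nand}$ atom for each gate, and its head lists the output wires. This rule derives exactly the outputs of the circuit.

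Add one such rule, with head predicate $\mathit{clause}$, for the circuit describing $\psi$. Add another, with head predicate $\mathit{next}$, for a circuit mapping each $\ell$-bit number $i$ to $(j,j+1)$, where $j=\min(i,N-2)$.

The resulting program is computable in polynomial time. Each of its models contains $\mathcal D_\psi$, so the first half of the proof of Lemma 8 applies. The countermodel in the second half satisfies the two new rules once the six new facts are added. Hence the program entails $\mathit{pre}(a_{N-1},2)$ if and only if $\psi$ is unsatisfiable, and (SAT) gives coNExpTime-hardness. Neither reduction uses an ordinary numeric predicate or an integer other than $0$, $1$ and $2$. ∎

## D Proofs for Section 6

**Proof of Remark 10.** We first restate the relevant part of the 2017 definition. A semi-ground program and an interpretation $I$ determine a graph on the keys that are nonempty in $I$. A rule whose body is satisfiable in $I$ produces an edge to its head key from the key of each body atom whose numeric variable occurs in the head.

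An edge between max keys has weight $\infty$ if the rules producing it attain unbounded head values in $I$. Otherwise, if its source is bounded, its weight is the largest such value minus the endpoint of the source. A program is *stable* if, for its semi-grounding, enlarging $I$ never lowers a weight and every edge with a full source has weight $\infty$.

Take a fresh max predicate $U$ and an ordinary predicate $\mathit{cap}$. Add $U(2^N)$ and $\mathit{cap}(2^N)$ to $\mathcal D_\psi$, and replace each rule $\varphi\to B(\mathbf t,s)$ among (3)–(6) with

$$\varphi\land\mathit{cap}(c)\land U(u)\land U(u')\land(u'\le s)\to B(\mathbf t,u+u'-c).$$

Taking $u=c=2^N$ and $u'=s$ recovers the old rule whenever $s\le2^N$, which covers every value derived in the proof of Lemma 8. The countermodel in that proof also survives when extended by the two new facts and closed under limits, since $u+u'-c\le s$ there. So Lemma 8 holds for the new program.

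Every edge now leaves $U$. If $U$ is full, then $u$ is unconstrained and every weight is $\infty$. If $U$ has endpoint $e$, a rule with a satisfiable body contributes the weight $\min(e,s^*)-c$, where $s^*$ is the supremum of $s$ over the solutions of $\varphi$ in $I$. As $I$ grows, the body stays satisfiable and neither $e$ nor $s^*$ decreases. Hence the program is stable. ∎
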